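# A Short Proof of the Opacity Criteria for Partially Ordered Observation Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a finite automaton watched by several observation sites, which send their recorded sequences to a coordinator at each synchronization. Sun, Hadjicostis, and Li characterized initial-state opacity and current-state-at-synchronization opacity in this architecture by three estimators built from a Complete Synchronizing Sequence structure (CSS structure). We derive all three criteria from one identity, which describes the products of the relations stored in that structure. The proof is self-contained and covers both the full and the feasible structure. It applies to every fixed synchronization rule that depends only on the currently recorded sequences and does not fire when all of them are empty, including the original threshold rule. It also avoids an intermediate statement of the original proof that is false as written.

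**Index Terms**—Discrete event system, decentralized observation, state estimation, opacity, synchronization.

## I. Introduction

Networked systems are often monitored by several devices, each of which sees only part of their activity. When such a system is modeled as a discrete event system (DES), two related questions arise: what can a coordinator infer about the state from the reports of these devices, and can an eavesdropper on the same reports learn a secret? If the devices report in batches, each batch reveals only a partial order of the events that took place.

Opacity formalizes the second question [4]; see [10] for a survey. With a single observation site, current-state opacity is checked on the observer [5]. Initial-state opacity is checked either on an estimator that stores pairs of states, due to Saboori and Hadjicostis [6], or on the observer of the reversed automaton, due to Wu and Lafortune [7]. Wintenberg *et al.* [8] treat such tests as language inclusions under static masks. Bérard and Mullins [9] decide opacity for observation maps given by finite transducers. Their framework gives decidability for batches of bounded size, but does not address the particular estimators studied here.

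State estimation from partially ordered observation sequences was studied by Hadjicostis and Seatzu [2], and an error-tolerant version appears in [3]. The work closest to ours is that of Sun, Hadjicostis, and Li [1]. For the rule that synchronizes when some record reaches a positive length threshold, they introduce the CSS structure and state three opacity criteria [1, Theorems 1–3]. The main one, their Theorem 2, decides initial-state opacity of an $n$-state system on a *synchronization-reversed observer* with at most $2^n$ states.

The development in [1] contains two lemmas and six propositions. It passes from a property of the last event before a synchronization to one-step estimates, and then to the languages and states of the individual estimators. Theorem 2 is finally deduced from Theorem 1.

This paper replaces that chain by one lemma. To each sequence of reports we attach the language of strings that produce it and leave all records empty. These languages concatenate, and the CSS structure stores their action on states. The criteria follow by taking domains and images. Section II fixes the model, and the rest is organized as follows.

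- Section III recalls the CSS structure and the estimators, and proves the identity (Lemma 1). It also gives a counterexample to [1, Proposition 1.1)], on which the original proofs rely.
- Section IV deduces both criteria for initial-state opacity at once (Theorem 1), and then the criterion for current-state-at-synchronization opacity (Theorem 2). The synchronization rule may be any fixed function of the current records that does not fire on empty records.

Section V concludes the paper. The model, the constructions, and the criteria are those of [1]. That paper also follows paths in the CSS structure and cuts runs at synchronizations, and representing words by products of relations is classical [11]. Our contribution is the invariant that lets these steps be done once for all three estimators. No result from the literature is used in the proofs.

## II. Preliminaries

### A. System Model

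The system is a nondeterministic finite automaton $G=(X,E,\delta,X_0)$ with $\delta:X\times E\to2^X$ and $\emptyset\ne X_0\subseteq X$. The empty string is $\epsilon$. We extend $\delta$ to strings as usual. For $Y\subseteq X$ and $K\subseteq E^*$, put $\delta(Y,K)=\bigcup_{x\in Y,\,s\in K}\delta(x,s)$, so that
$$\delta(\delta(Y,K),K')=\delta(Y,KK').$$
Let $L(G,Y)=\{s\in E^*\mid\delta(Y,s)\neq\emptyset\}$. Braces around singletons are omitted.

Relations on $X$ are composed from left to right. For $r\subseteq X\times X$ and $Y\subseteq X$, the image and preimage of $Y$ are
$$Yr=\{y\mid\exists x\in Y:(x,y)\in r\},\qquad rY=\{x\mid\exists y\in Y:(x,y)\in r\}.$$
The set of first components of $r$ is $F(r)=rX$.

### B. Decentralized Observation-Based Information Processing

Site $i\in\mathcal I=\{1,\dots,m\}$ observes the events in $E_i\subseteq E$, and $P_i$ is the projection that erases all other events. Let $E_{\mathcal I}=\bigcup_iE_i$, and let $U=(E\setminus E_{\mathcal I})^*$ be the set of unobservable strings. For $\sigma\in E_{\mathcal I}$, define
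$$\operatorname{UR}(Y)=\delta(Y,U),\qquad \operatorname R_\sigma(Y)=\delta(Y,U\sigma U).$$

A *synchronization information state* (SI-state) is a tuple of records $\tau=(\tau^{(1)},\dots,\tau^{(m)})\in E_1^*\times\dots\times E_m^*$. Let $\tau_0=(\epsilon,\dots,\epsilon)$. A *decentralized observation-based protocol* (DO-based protocol) $\Upsilon$ is specified by a set $\Gamma$ of *critical* SI-states with $\tau_0\notin\Gamma$. The protocol $\Upsilon_{\mathbb N}$ of [1] is the case
$$\Gamma=\{\tau\mid\exists i:|\tau^{(i)}|=\kappa_i\},$$
where $\kappa_1,\dots,\kappa_m$ are positive integers.

The sites start in $\tau_0$, and each event is appended to the record of every site that observes it. Whenever the resulting SI-state is critical, a *synchronization* occurs: the SI-state is sent to the coordinator and the sites return to $\tau_0$. Thus unobservable events neither change the records nor cause a synchronization.

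For $s\in E^*$, let $P_\Upsilon(s)\in\Gamma^*$ be the sequence of SI-states sent during $s$. Let $\tilde s$ be the prefix of $s$ that ends at its last synchronization. If there is none, both are $\epsilon$. (In [1], this value of $P_\Upsilon$ is written $(\epsilon,\dots,\epsilon)$.)

Recording between synchronizations is described by the partial function
$$\hat h(\tau,\sigma)=\bigl(\tau^{(1)}P_1(\sigma),\dots,\tau^{(m)}P_m(\sigma)\bigr),\qquad \tau\notin\Gamma,\ \sigma\in E_{\mathcal I}.$$
It is undefined for $\tau\in\Gamma$, and we extend it to $E_{\mathcal I}^*$ letter by letter.

## III. State Estimation Under the DO-Based Protocol

### A. The CSS Structure and Its Basic Identity

We recall the construction of [1], with its set of starting states as a parameter.

**Definition 1.** The *CSS structure with root set* $Z\subseteq X$ consists of the least relations $h_a$ and $h_r$ that satisfy the following rules, where $x,y,z\in X$, $\sigma\in E_{\mathcal I}$, and $d\ge0$ is a layer index.

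1. If $x\in Z$, then $(\tau_0,\epsilon,(x,x,0))\in h_r$.
2. If $(\tau',\sigma',(x,y,d))\in h_r$, $\hat h(\tau',\sigma)=\tau$, and $\operatorname R_\sigma(y)\ne\emptyset$, then $((x,y,d),\sigma,\tau)\in h_a$.
3. If $((x,y,d),\sigma,\tau)\in h_a$ and $z\in\operatorname R_\sigma(y)$, then $(\tau,\sigma,(x,z,d+1))\in h_r$.

Write $\tau\to(x,y,d)$ if $(\tau,\sigma',(x,y,d))\in h_r$ for some $\sigma'$, and define
$$M(\tau)=\{(x,y)\mid\exists d:\tau\to(x,y,d)\},\qquad T_c=\{\tau\in\Gamma\mid M(\tau)\neq\emptyset\}.$$
The root set is *closed* if $X_0\subseteq Z$ and $XM(\tau)\subseteq Z$ for every $\tau\in\Gamma$.

The full CSS structure of [1] has $Z=X$. The feasible CSS structure of [1, Algorithm 1] starts from $Z=X_0$ and makes $y$ a root whenever a pair $(x,y)$ is reached from a critical SI-state, until nothing changes. Both root sets are therefore closed. **From now on, we fix any CSS structure with a closed root set $Z$.**

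For $\iota=\tau_1\cdots\tau_n\in\Gamma^*$, let $M(\iota)=M(\tau_1)\cdots M(\tau_n)$, with $M(\epsilon)$ the identity on $X$. The proof rests on the languages
$$B_\iota=\{s\in E^*\mid P_\Upsilon(s)=\iota\ \text{ and }\ s\in\tilde sU\}.$$
A string lies in $B_\iota$ when it sends $\iota$ and leaves every record empty. Since the protocol ignores unobservable events,
$$UB_\iota=B_\iota,\qquad\text{and}\qquad P_\Upsilon(s)=\iota\ \Rightarrow\ \tilde sU\subseteq B_\iota.\tag{1}$$

**Lemma 1.** For every $Y\subseteq X$ and every nonempty $\iota\in\Gamma^*$,
$$YM(\iota)=\delta(Y\cap Z,B_\iota).$$

*Proof.* Substituting rule 2 into rule 3 shows that $\tau\to(x,z,d+1)$ if and only if, for some $\tau'$, $y$, and $\sigma\in E_{\mathcal I}$,
$$\tau'\to(x,y,d),\qquad\hat h(\tau',\sigma)=\tau,\qquad z\in\delta(y,U\sigma U).$$
Let $\tau\in\Gamma$, so that $\tau\neq\tau_0$. Iterate this equivalence down to layer $0$, where rule 1 applies. We find that $(x,y)\in M(\tau)$ if and only if $x\in Z$ and, for some $\sigma_1,\dots,\sigma_d\in E_{\mathcal I}$ with $d\geq1$,
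$$\hat h(\tau_0,\sigma_1\cdots\sigma_d)=\tau\qquad\text{and}\qquad y\in\delta(x,U\sigma_1U\cdots\sigma_dU).$$
Because $\hat h$ is undefined at critical SI-states, the first condition says that $\sigma_1\cdots\sigma_d$ first synchronizes at its last event and sends $\tau$. The union of the corresponding languages $U\sigma_1U\cdots\sigma_dU$ is thus $B_\tau$. This proves the lemma for $|\iota|=1$.

For nonempty $\iota$ and $\tau\in\Gamma$, we have
$$B_{\iota\tau}=B_\iota B_\tau.\tag{2}$$
Indeed, a string of $B_\iota$ leaves the sites in $\tau_0$, which gives "$\supseteq$". Cutting a string of $B_{\iota\tau}$ at its penultimate synchronization gives "$\subseteq$". Moreover, $YM(\iota)\subseteq Z$ because $Z$ is closed. Hence, by the case of length one and induction,
$$YM(\iota\tau)=\delta(YM(\iota),B_\tau)=\delta(Y\cap Z,B_\iota B_\tau)=\delta(Y\cap Z,B_{\iota\tau}).\qquad\square$$

Proposition 1.1) of [1] describes $M(\tau)$ differently. For $Z=X$ and $\tau\neq\tau_0$ occurring in the structure, it asserts that $(x,y)\in M(\tau)$ if and only if $y\in\delta(x,t)$ for some $t$ with $P_i(t)=\tau^{(i)}$ for all $i$. The "if" direction fails, since such a string may synchronize too early.

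**Example 1.** Let $E=\{a,b\}$, $E_1=\{a\}$, $E_2=\{b\}$, $\kappa_1=1$, and $\kappa_2=2$. Let $G$ consist of the two paths
$$x_0\xrightarrow{b}x_1\xrightarrow{a}x_2,\qquad x_3\xrightarrow{a}x_4\xrightarrow{b}x_2,$$
with $X_0=\{x_0,x_3\}$ and $Z=X$. Then $T_c=\{(a,b),(a,\epsilon)\}$, with $B_{(a,b)}=\{ba\}$ and $B_{(a,\epsilon)}=\{a\}$. Therefore
$$M((a,b))=\{(x_0,x_2)\},\qquad M((a,\epsilon))=\{(x_1,x_2),(x_3,x_4)\}.$$
The string $ab$ has projections $(a,b)$ and leads from $x_3$ to $x_2$, yet $(x_3,x_2)\notin M((a,b))$. ■

### B. Estimator Construction

**Definition 2** ([1]). Let $J=\{(x,x)\mid x\in X_0\}$. The three estimators are the accessible parts of the following deterministic automata over $T_c$. A transition is undefined when its result is empty.

| Estimator | Initial state | Transition on $\tau$ |
|---|---|---|
| DO-based initial-state estimator | $J$ | $r\mapsto rM(\tau)$ |
| Synchronization-reversed observer | $X$ | $q\mapsto M(\tau)q$ |
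| DO-observer | $\operatorname{UR}(X_0)$ | $q\mapsto qM(\tau)$ |

Each update preserves emptiness, and $M(\tau)=\emptyset$ for $\tau\in\Gamma\setminus T_c$. So the states of the three estimators are, respectively, the nonempty sets of the form
$$JM(\iota),\qquad M(\iota)X,\qquad\operatorname{UR}(X_0)M(\iota),\qquad\text{with }\iota\in\Gamma^*.\tag{3}$$
The second estimator reaches $M(\iota)X$ by reading $\iota$ backward.

### C. Complexity Analysis

The estimators are those of [1], so their cost is unchanged. The first has at most $2^{|X|^2}$ states and the other two at most $2^{|X|}$, with at most $|T_c|$ transitions per state. Under $\Upsilon_{\mathbb N}$, each member of $T_c$ is obtained by appending one event to records that are all below their thresholds. Hence
$$|T_c|\le|E_{\mathcal I}|\prod_{i=1}^m\sum_{j=0}^{\kappa_i-1}|E_i|^j.$$
For the same reason, no layer index exceeds $1+\sum_i(\kappa_i-1)$, which is the bound $l_u$ of [1]. For a general $\Gamma$, the CSS structure may be infinite. The criteria below still hold, but they give algorithms only when the estimators can be constructed.

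## IV. Applications to Opacity Verification

### A. Verification of DO-Based Initial-State Opacity

**Definition 3** ([1]). Given $X_S\subseteq X_0$, the system $G$ is *DO-based initial-state opaque* (DO-ISO) if
$$P_\Upsilon(L(G,X_S))\subseteq P_\Upsilon(L(G,X_0\setminus X_S)).$$

For $\Upsilon_{\mathbb N}$ and the feasible CSS structure, the next statement is [1, Theorems 1 and 2].

**Theorem 1.** Let $\Upsilon$ be a DO-based protocol with $\tau_0\notin\Gamma$, and let the estimators be built from a CSS structure with a closed root set. For $X_S\subseteq X_0$, the following are equivalent.

1. $G$ is DO-ISO.
2. Every state $r$ of the initial-state estimator satisfies $F(r)\nsubseteq X_S$.
3. Every state $q$ of the synchronization-reversed observer with $q\cap X_0\ne\emptyset$ satisfies $q\cap X_0\nsubseteq X_S$.

*Proof.* For $\iota\in\Gamma^*$, the initial-state estimate is
$$\mathcal E^i(\iota)=\{x\in X_0\mid\iota\in P_\Upsilon(L(G,x))\}.$$
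Statement 1 says that no $\mathcal E^i(\iota)$ is a nonempty subset of $X_S$.

Let $x\in X_0$ and $\iota\neq\epsilon$. If $s\in L(G,x)$ sends $\iota$, then its prefix $\tilde s$ lies in $L(G,x)\cap B_\iota$ by (1). Conversely, every string of $B_\iota$ sends $\iota$. Since $x\in Z$, Lemma 1 gives
$$x\in\mathcal E^i(\iota)\iff\delta(x,B_\iota)\neq\emptyset\iff xM(\iota)\ne\emptyset.$$
Consequently,
$$\mathcal E^i(\iota)=F(JM(\iota))=(M(\iota)X)\cap X_0.$$
This also holds for $\iota=\epsilon$, when all three sets equal $X_0$. By (3), each of statements 2 and 3 therefore also says that no $\mathcal E^i(\iota)$ is a nonempty subset of $X_S$. $\square$

**Example 2.** In Example 1, let $X_S=\{x_0\}$. The synchronization-reversed observer has states $X$, $\{x_0\}$, and $\{x_1,x_3\}$. The state $\{x_0\}$ shows that $G$ is not DO-ISO: the report $(a,b)$ reveals the secret. If $M$ were defined by matching projections alone, this state would become $\{x_0,x_3\}$, and the test would wrongly accept the system. ■

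### B. Verification of DO-Based Current-State-at-Synchronization Opacity

**Definition 4** ([1]). Given $X_S\subseteq X$, the system $G$ is *DO-based current-state-at-synchronization opaque* (DO-CSSO) if the following holds. Whenever $x\in X_0$ and $s\in L(G,x)$ satisfy $\operatorname{UR}(\delta(x,\tilde s))\cap X_S\neq\emptyset$, there exist $x'\in X_0$ and $t\in L(G,x')$ with $P_\Upsilon(t)=P_\Upsilon(s)$ and $\operatorname{UR}(\delta(x',\tilde t))\nsubseteq X_S$.

For $\Upsilon_{\mathbb N}$ and the feasible CSS structure, the next statement is [1, Theorem 3].

**Theorem 2.** Let the protocol and the CSS structure be as in Theorem 1, and let $X_S\subseteq X$. Then $G$ is DO-CSSO if and only if every state $q$ of the DO-observer satisfies $q\nsubseteq X_S$.

*Proof.* For $\iota\in\Gamma^*$, the current-state estimate is
$$\mathcal E^c(\iota)=\bigcup\{\delta(x,\tilde sU)\mid x\in X_0,\ s\in L(G,x),\ P_\Upsilon(s)=\iota\}.$$
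Definition 4 says that no $\mathcal E^c(\iota)$ is a nonempty subset of $X_S$. By (3), it suffices to show that $\mathcal E^c(\iota)=\operatorname{UR}(X_0)M(\iota)$. Both sides equal $\operatorname{UR}(X_0)$ for $\iota=\epsilon$, so let $\iota\neq\epsilon$.

First, $\mathcal E^c(\iota)=\delta(X_0,B_\iota)$. Here "$\subseteq$" follows from (1), and "$\supseteq$" holds because every $s\in B_\iota$ sends $\iota$ and lies in $\tilde sU$. Next, $X_0\subseteq\operatorname{UR}(X_0)\cap Z\subseteq\delta(X_0,U)$, so Lemma 1 and (1) give
$$\delta(X_0,B_\iota)\subseteq\operatorname{UR}(X_0)M(\iota)\subseteq\delta(X_0,UB_\iota)=\delta(X_0,B_\iota).\qquad\square$$

*Remark 1.* In [1], the transition of the DO-observer is specified as a union of one-step estimates, which is $q\mapsto\delta(q,B_\tau)$ in our notation, and is then evaluated through $M(\tau)$. By (1) and (2), that specification also leads from $\operatorname{UR}(X_0)$ to $\delta(X_0,B_\iota)$ on input $\iota$. It thus defines the same accessible automaton as Definition 2.

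## V. Conclusions

We have derived the three opacity criteria of [1] from the identity $YM(\iota)=\delta(Y\cap Z,B_\iota)$ for nonempty $\iota$. Its domain gives both tests for initial-state opacity, and its image gives the test for current-state-at-synchronization opacity. The proof needs no analysis of which site triggers a synchronization and no separate induction for each estimator. The length thresholds serve only to bound the size of the CSS structure. Privacy between synchronizations, raised in [1], is not treated here.

## References

[1] D. Sun, C. N. Hadjicostis, and Z. Li, "Decentralized state estimation and opacity verification based on partially ordered observation sequences," arXiv:2502.10367, 2025.

[2] C. N. Hadjicostis and C. Seatzu, "Decentralized state estimation in discrete event systems under partially ordered observation sequences," in *Proc. 13th Int. Workshop on Discrete Event Systems*, 2016, pp. 367–372.

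[3] D. Sun, C. N. Hadjicostis, and Z. Li, "Global and local error-tolerant decentralized state estimation under partially ordered observations," *IEEE Trans. Autom. Control*, pp. 6719–6734, 2025, doi:10.1109/TAC.2025.3565213.

[4] J. W. Bryans, M. Koutny, L. Mazaré, and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Inf. Secur.*, vol. 7, no. 6, pp. 421–435, 2008.

[5] A. Saboori and C. N. Hadjicostis, "Notions of security and opacity in discrete event systems," in *Proc. 46th IEEE Conf. Decision and Control*, 2007, pp. 5056–5061.

[6] A. Saboori and C. N. Hadjicostis, "Verification of initial-state opacity in security applications of DES," in *Proc. 9th Int. Workshop on Discrete Event Systems*, 2008, pp. 328–333.

[7] Y.-C. Wu and S. Lafortune, "Comparative analysis of related notions of opacity in centralized and coordinated architectures," *Discrete Event Dyn. Syst.*, vol. 23, no. 3, pp. 307–339, 2013.

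[8] A. Wintenberg, M. Blischke, S. Lafortune, and N. Ozay, "A general language-based framework for specifying and verifying notions of opacity," arXiv:2103.10501, 2021.

[9] B. Bérard and J. Mullins, "Verification of information flow properties under rational observation," arXiv:1409.0871, 2014.

[10] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[11] J. Sakarovitch, *Elements of Automata Theory*. Cambridge University Press, 2009.
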